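# A Short Proof of Local Asymptotic Stability for the Energy Shaping Control of an Undamped Flexible Pendulum on a Cart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gandhi, Borja and Ortega stabilized a one-mode model of an inverted flexible pendulum on a cart using partial feedback linearization and a PID loop. We give a shorter proof of their stability theorem, with the same controller and Lyapunov function and for all the gains they admit. As in their analysis, beam friction is neglected, the integrator state is a fixed function of the positions, and the upright position is a nondegenerate maximum of the potential energy. A shift of the cart coordinate turns the closed loop into a mass and an oscillator joined by a spring and a damper. The Lyapunov function is the energy of this system, which near the equilibrium is a sum of four nonnegative terms. The same equations show that local asymptotic stability needs no detectability hypothesis.

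## 1. Introduction

A slender beam with a heavy tip mass does not stay upright, and balancing it by moving its base is an underactuated control problem. Patil and Gandhi [1] modeled the large deflections of such a beam by Euler–Lagrange (EL) equations with a length constraint. Gandhi, Borja and Ortega [2] applied the PID design of Donaire et al. [3] to this model. Their main result [2, Proposition 2] is that the upright position is stable, with an explicit Lyapunov function, and asymptotically stable if the input of the PID is detectable.

The proof in [2] differentiates the constraint twice, computes the reduced coefficients, and verifies an identity between them to obtain two passive outputs. It then solves the PID equation for the control. Finally, it examines the determinant of the shaped inertia and the gradient and Hessian of the shaped potential. Later accounts of the method [4, 5] also combine two storage functions and impose positivity on the resulting inertia matrix. In [6] the closed loop of [3] is put in port-Hamiltonian form by a long computation.

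Our aim is to replace these steps with one product rule, used twice. Applied to the constraint, it shows that the vertical motion of the tip adds a square to the inertia of the beam. Applied to the controller, it shows that the derivative action subtracts a square. The gain condition of [2] says that the net inertia has changed sign, so that the maximum of the potential acts as a minimum. Solvability of the control law, positivity and decay of the energy, and detectability are then read from two scalar equations. We keep the standing assumptions of [2], listed as A1–A3 below. Beyond calculus, the proof uses only the stability theorems of Lyapunov and Barbashin–Krasovskii–LaSalle.

Several ingredients are borrowed. The controller and the Lyapunov function come from [2, 3], and partial feedback linearization from Spong [7]. Shifting the cart coordinate by a primitive of the inertial coupling is a device from the method of controlled Lagrangians [8, 9]. Invariance arguments like ours are used for the rigid pendulum in [9, 10]. One is also used in [4, Proposition 5] to prove convergence of bounded trajectories under a related PID, assuming strong inertial coupling and an injective potential gradient. Our contribution is to show that the shift dictated by the PID equation gives the whole theorem of [2].

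Section 2 recalls and reduces the model. Section 3 treats the controller and proves the theorem, and Section 4 concludes. Appendix A verifies A2 for the beam of [2].

**Notation.** A prime denotes the derivative of a function of one variable. As in [2], the subscript in $D_\theta$, $G_\theta$, $V_\theta$ is a label, not a derivative. For a smooth function $a(\theta)$, put

$$
\mathcal I[a]:=a(\theta)\ddot\theta+\tfrac12a'(\theta)\dot\theta^2 .
$$

This expression is linear in $a$, and the product rule gives

$$
\mathcal I[a^2]=a\,\frac{d}{dt}\big(a\dot\theta\big),\qquad
\dot\theta\,\mathcal I[a]=\frac{d}{dt}\Big(\tfrac12a\dot\theta^2\Big).
\tag{1}
$$

## 2. Model and Problem Statement

### 2.1. The constrained equations

Let $\theta$ be the amplitude of the deflection mode, $x_e$ the height of the tip, $z$ the cart position and $\tau$ the force on the cart. We adopt the following assumption from [2, Section 3.3].

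**A1.** The friction coefficient $R_1$ of the beam is zero.

Written row by row, the model [2, Eq. (1)] is then

$$
D_1\ddot\theta+D_2\ddot z+(D_1'\dot\theta+D_2'\dot z)\dot x_e+\partial_\theta V=\lambda\,\partial_\theta\Gamma, \tag{2a}
$$

$$
D_3\ddot x_e-\tfrac12D_1'\dot\theta^2-D_2'\dot\theta\dot z+\partial_{x_e}V=\lambda\,\partial_{x_e}\Gamma, \tag{2b}
$$

$$
D_2\ddot\theta+D_4\ddot z+D_2'\dot x_e\dot\theta+R_3\dot z=\tau, \tag{2c}
$$

$$
\Gamma(\theta,x_e):=\int_0^{x_e}\sqrt{1+[\theta\phi'(x)]^2}\,dx-L=0. \tag{2d}
$$

Here $\lambda$ is a Lagrange multiplier, and

$$
\begin{aligned}
\phi(x)&:=\cosh\tfrac{\eta x}{L}-\cos\tfrac{\eta x}{L}+\gamma\big(\sin\tfrac{\eta x}{L}-\sinh\tfrac{\eta x}{L}\big),\\
D_1(x_e)&:=D_3\phi^2(x_e)+\rho\mathcal A_0\int_0^L\phi^2\,dx,\\
D_2(x_e)&:=D_3\phi(x_e)+\rho\mathcal A_0\int_0^L\phi\,dx,\\
D_4&:=D_3+M_c+\rho\mathcal A_0L,\\
V(\theta,x_e)&:=\frac{EI}{2}\int_0^{x_e}\frac{[\theta\phi''(x)]^2}{\{1+[\theta\phi'(x)]^2\}^3}\,dx-D_3g(L-x_e).
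\end{aligned}
$$

The positive constants $D_3$, $M_c$, $\rho\mathcal A_0$, $L$, $EI$ and $g$ are the tip mass, cart mass, beam mass per unit length, beam length, bending stiffness and gravity. The cart friction coefficient is $R_3\ge0$, and $\eta,\gamma$ fix the mode shape. We have $D_1>0$, and the Cauchy–Schwarz inequality gives

$$
D_2^2\le(D_3+\rho\mathcal A_0L)D_1<D_4D_1. \tag{3}
$$

The second assumption says that the weight of the tip buckles the beam.

**A2.** $\displaystyle \kappa:=D_3g\int_0^L(\phi')^2dx-EI\int_0^L(\phi'')^2dx>0$.

The proof in [2] quotes this inequality from [1]. Appendix A proves it for the parameters of [2].

**Problem statement.** Show that the controller of [2] makes the rest position $(\theta,x_e,z)=(0,L,0)$ of (2) locally asymptotically stable.

### 2.2. The reduced equations

Since $\Gamma(\theta,0)=-L$ and $\partial_{x_e}\Gamma\ge1$, the constraint has exactly one solution $x_e=h(\theta)$. It is smooth by the implicit function theorem, and $h(0)=L$. Define

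$$
D_\theta:=D_1(h)+D_3(h')^2,\qquad G_\theta:=-D_2(h),\qquad V_\theta:=V(\theta,h(\theta)). \tag{4}
$$

**Proposition 1.** *The system (2) is equivalent to $x_e=h(\theta)$ together with*

$$
\mathcal I[D_\theta]+V_\theta'=G_\theta\ddot z, \tag{5a}
$$

$$
D_4\ddot z-G_\theta\ddot\theta-G_\theta'\dot\theta^2+R_3\dot z=\tau. \tag{5b}
$$

*Moreover,*

$$
V_\theta(0)=V_\theta'(0)=0,\qquad V_\theta''(0)=-\kappa. \tag{6}
$$

*Proof.* Substitute $\dot x_e=h'\dot\theta$, which turns (2c) into (5b). Add $h'$ times (2b) to (2a). The multiplier cancels because $\Gamma(\theta,h(\theta))\equiv0$. The terms in $\dot\theta\dot z$ also cancel, leaving

$$
\mathcal I[D_1(h)]+D_3h'\frac{d}{dt}(h'\dot\theta)+V_\theta'=G_\theta\ddot z .
$$

By (1), this is (5a). Conversely, since $\partial_{x_e}\Gamma\neq0$, we may define $\lambda$ by (2b) and reverse these steps.

By the constraint, $L-h=\int_0^h\big(\sqrt{1+(\theta\phi')^2}-1\big)dx$. Inserting this in $V$ gives $V_\theta(\theta)/\theta^2\to-\kappa/2$ as $\theta\to0$. Since $V_\theta$ is smooth, (6) follows. ∎

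**Remark 1.** Equations (5) are the reduced equations of [2]. In the notation of that paper, $h'=-A_1/A_2$ and $h''=-\zeta/A_2$. Its coefficients are therefore $C_\theta=\frac12D_\theta'$, $B_\theta=V_\theta'$, $D_z=-G_\theta$ and $C_z=-G_\theta'$.

## 3. Energy Shaping as a Change of Coordinates

We recall the two loops of the controller and then rewrite the closed loop. Throughout, the gains $k_e,k_a,K_P,K_I,K_D$ are positive and $k_u$ is negative.

### 3.1. The inner loop

**Lemma 1.** *Under the feedback*

$$
\tau=R_3\dot z-G_\theta'\dot\theta^2+\frac{G_\theta}{D_\theta}\Big(\tfrac12D_\theta'\dot\theta^2+V_\theta'\Big)+\Big(D_4-\frac{G_\theta^2}{D_\theta}\Big)u, \tag{7}
$$

*the system (5) is equivalent to (5a) together with $\ddot z=u$.*

*Proof.* Eliminating $\ddot\theta$ from (5b) by means of (5a) gives $(D_4-G_\theta^2/D_\theta)(\ddot z-u)=0$. The first factor is positive by (3), since $D_\theta\ge D_1(h)$. ∎

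### 3.2. The outer loop

Put

$$
V_N(\theta):=\int_0^\theta G_\theta(s)\,ds,\qquad w:=k_az+k_uV_N(\theta).
$$

The PID of [2] acts on the signal $\tilde y:=k_a\dot z+k_uG_\theta\dot\theta=\dot w$. Its integration constant is fixed as follows.

**A3.** The state of the integrator is $w$.

This choice is built into the Lyapunov function of [2], and its analogue is made explicit in [4, Eq. (26)]. Using $w+c$ instead only moves the rest position of the cart to $-c/k_a$.

The control law is thus

$$
k_eu=-(K_P\dot w+K_Iw+K_D\ddot w). \tag{8}
$$

This equation is implicit, because $\ddot w$ depends on $u$. The Lyapunov function proposed in [2] is

$$
H_d:=\frac12\begin{bmatrix}\dot\theta\\ \dot z\end{bmatrix}^{\!\top}D_d\begin{bmatrix}\dot\theta\\ \dot z\end{bmatrix}+k_ek_uV_\theta+\frac12K_Iw^2, \tag{9}
$$

where

$$
D_d:=\begin{bmatrix}k_ek_uD_\theta+k_u^2K_DG_\theta^2&k_ak_uK_DG_\theta\\ k_ak_uK_DG_\theta&k_ek_a+k_a^2K_D\end{bmatrix}.
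$$

### 3.3. The closed loop

Since $u=\ddot z$, accelerations enter (8) only through the second derivative of $k_ez+K_Dw$. We take this quantity, normalized, as the new cart coordinate. Introduce the positive constants

$$
m:=k_e+k_aK_D,\qquad \beta:=-\frac{k_uK_D}{m},\qquad \sigma:=-k_ek_u,
$$

and set

$$
p:=z-\beta V_N(\theta),\qquad \mu(\theta):=\beta G_\theta^2-D_\theta .
$$

The map $(\theta,z)\mapsto(\theta,p)$ is a diffeomorphism fixing the origin, and

$$
mp=k_ez+K_Dw,\qquad mw=k_amp-\sigma V_N. \tag{10}
$$

**Lemma 2.** *The closed loop (5), (7), (8) is equivalent to*

$$
m\ddot p=-K_P\dot w-K_Iw, \tag{11a}
$$

$$
\mathcal I[\mu]-V_\theta'=-G_\theta\ddot p. \tag{11b}
$$

*Wherever $\mu\neq0$, it determines $u$ uniquely as a smooth function of the state. Moreover,*

$$
H_d=\tfrac12k_am\,\dot p^2+\tfrac12\sigma\mu\,\dot\theta^2-\sigma V_\theta+\tfrac12K_Iw^2. \tag{12}
$$

*Proof.* By Lemma 1 and the first identity in (10), equation (8) is (11a). By (1),

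$$
G_\theta\ddot z=G_\theta\ddot p+\beta G_\theta\frac{d}{dt}(G_\theta\dot\theta)=G_\theta\ddot p+\mathcal I[\beta G_\theta^2],
$$

so (5a) is (11b). Now (11a) gives $\ddot p$ as a smooth function of the state. Where $\mu\ne0$, (11b) then gives $\ddot\theta$, and hence $u=\ddot z$.

For (12), expand the quadratic form $k_am(\dot z-\beta G_\theta\dot\theta)^2+\sigma\mu\dot\theta^2$. Its matrix is $D_d$, because $m\beta=-k_uK_D$ and $(k_am\beta+\sigma)\beta=-k_um\beta=k_u^2K_D$. ∎

**Remark 2.** Equations (11) are the EL equations for the kinetic and potential energies in (12), with Rayleigh dissipation function $\frac12K_P\dot w^2$. Where $\mu>0$, they describe a mass $k_am$ and an oscillator with inertia $\sigma\mu$ and potential $-\sigma V_\theta$. The two are joined by a spring $K_I$ and a damper $K_P$ of elongation $w$.

### 3.4. The stability theorem

We use the following standard facts [11, Theorem 4.1 and Corollary 4.1]. Consider a smooth vector field on an open ball $\Omega$ centered at an equilibrium $0$. Let $H$ be smooth on $\Omega$, with $H(0)=0$, $H>0$ elsewhere, and $\dot H\le0$. Then $0$ is stable. It is asymptotically stable if, in addition, only the zero solution stays in $\Omega\cap\{\dot H=0\}$ for all $t\ge0$.

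**Proposition 2.** *Assume A1–A3. Let $k_e,k_a,K_P,K_I,K_D$ be any positive numbers, and let $k_u<0$ satisfy*

$$
k_uG_\theta^2(0)<-\Big(k_a+\frac{k_e}{K_D}\Big)D_\theta(0). \tag{13}
$$

*Then (7), (8) define a smooth state feedback for (2) near $(\theta,z,\dot\theta,\dot z)=0$, which is the rest position $(\theta,x_e,z)=(0,L,0)$. Furthermore:*

*(i) This point is a stable equilibrium with Lyapunov function $H_d$, and $\dot H_d=-K_P\tilde y^2$.*

*(ii) The only solution that remains near it with $\tilde y\equiv0$ is the equilibrium itself, and the equilibrium is locally asymptotically stable.*

*Proof.* Condition (13) says exactly that $\mu(0)>0$. By continuity, (6) and A2, there is $r>0$ such that

$$
\mu(\theta)>0\quad\text{and}\quad\theta V_\theta'(\theta)<0\qquad\text{for }0<|\theta|<r.
$$

In particular, $V_\theta<0$ for these $\theta$. Also $G_\theta\ne0$ on $(-r,r)$, since $\beta G_\theta^2=\mu+D_\theta$. Let $\Omega$ be the open ball of radius $r$ about the origin of the state space. By Lemma 2 and (6), the closed loop is smooth on $\Omega$ and the origin is an equilibrium.

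(i) The four terms in (12) are nonnegative on $\Omega$. They all vanish exactly when $\dot p=\dot\theta=\theta=w=0$, that is, at the origin. Using in turn (1) with (11b), then (10), then (11a), we obtain

$$
\dot H_d=(k_am\dot p-\sigma G_\theta\dot\theta)\,\ddot p+K_Iw\dot w=\dot w\,(m\ddot p+K_Iw)=-K_P\dot w^2 .
$$

This proves stability.

(ii) Suppose a solution stays in $\Omega$ with $\dot w=0$ for all $t\ge0$. By (11a), $m\ddot p=-K_Iw$ is constant. Since $p$ is bounded, $p$ is constant and $w=0$. By (10), $V_N(\theta)$ is then constant, and so is $\theta$, because $V_N'=G_\theta\neq0$. Now (11b) reads $V_\theta'(\theta)=0$, so $\theta=0$. Finally, $w=0$ gives $z=0$. Asymptotic stability follows. ∎

**Remark 3.** Proposition 2 contains [2, Proposition 2]. The hypothesis there is

$$
k_u\le-\mathcal C\Big(k_a+\frac{k_e}{K_D}\Big)-\epsilon,\qquad \mathcal C\ge\frac{D_\theta(\theta)}{G_\theta^2(\theta)},\qquad\epsilon>0,
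$$

which at $\theta=0$ implies (13). At any other $\theta$ where it holds, it gives $\mu(\theta)>0$. By Lemma 2, the control is then well defined and $D_d(\theta)>0$ there too. The detectability assumed in [2] is not needed.

**Remark 4.** Assumption A1 cannot be dropped from a statement that allows every $K_P>0$. If $R_1>0$, the model and controller of [2] give (11) with $V_\theta'+R_1\dot\theta$ in place of $V_\theta'$. With the other gains fixed, the Jacobian at the origin has trace $R_1/\mu(0)+O(K_P)$. The origin is therefore unstable for small $K_P$.

## 4. Conclusions and Open Questions

Under A1–A3, the stability theorem of [2] reduces to the energy balance of the mechanical system (11). The gain condition makes the inertia of this system positive, and the inertial coupling lets one damper bring both coordinates to rest. The result is local and concerns the one-mode model. The size of the domain of attraction, and the effect of the higher modes seen in the experiments of [2], are not addressed here.

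## Appendix A. Verification of the Buckling Inequality

In SI units, [2, Table 1] gives the tip mass $D_3=0.0275$, together with $g=9.81$, $L=0.305$, $EI=9.594\times10^{-3}$, $\eta=1.1741$ and $\gamma=0.9049$. Put $f(s):=L\phi'(Ls)/(2\eta^2)$ for $0\le s\le1$. Then A2 reads

$$
\frac{\int_0^1(f')^2\,ds}{\int_0^1f^2\,ds}<\frac{D_3gL^2}{EI}=2.615\ldots
$$

Let $b:=\gamma\eta\in(1.06,\,1.063)$. We have $f(0)=0$ and

$$
f'(s)=1-bs+e(s),\qquad e(s):=\sum_{k\ge1}\frac{(\eta s)^{4k}}{(4k)!}\Big(1-\frac{bs}{4k+1}\Big).
$$

Since $\eta^4<1.91$, comparison with a geometric series gives $0\le e(s)\le0.08\,s^4$. Hence $(1-bs)e(s)\le0.08(1-s)s^4$ and $f(s)\ge s-bs^2/2\ge0$. It follows that

$$
\int_0^1(f')^2ds\le1-b+\frac{b^2}{3}+\frac{0.16}{30}+\frac{0.0064}{9}<0.321,
\qquad
\int_0^1f^2ds\ge\frac13-\frac b4+\frac{b^2}{20}>0.124 .
$$

The quotient is less than $0.321/0.124<2.6$, which proves A2 for these parameters.
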